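# Split Federated Learning with Unstable Clients: Sampling and Multi-Cut Splitting Are Optimal Among All Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split federated learning (SFL) trains large models over links that lose activations, gradients and client-side models. Existing designs choose sampling probabilities and cut layers by minimizing an upper bound for one algorithm. They leave open how much of the damage is unavoidable, and whether backpropagation across a cut is the best use of the links. In this work, we determine the minimax error, up to constant factors, over all interactive bit-level protocols with adaptive scheduling and unlimited computation. The answer is a closed form in the three failure probabilities, the layer widths and the layer-wise gradient bounds. It holds for gradient estimation without convexity and for training under a strongly convex regularized objective, once the budget covers model synchronization and while it is subexponential in the cut width. An optimal protocol samples clients non-uniformly and lets each client use several cuts at once. Failure penalties add rather than multiply, and the best single cut can lose a factor nearly equal to the ratio of uplink to downlink throughput.

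## I. Introduction

SFL places the first layers of a network on the clients and the rest on an edge server, while a Fed server aggregates the client-side layers [2]. Wei et al. [1] observed that this pipeline can break in three places: (i) *activation uploading*, with probability $p_i$ for client $i$; (ii) *gradient downloading*, with probability $\varphi_i$; and (iii) *model aggregation*, with probability $a_i$. Their convergence bound charges the client-side layers a factor $1/((1-p_i)(1-\varphi_i)(1-a_i))$. They minimize it over the sampling probabilities and one cut layer per client.

However, a designer has many other options. Lost packets can be resent, activations can be compressed jointly across samples, and the server can send a sketch of its model instead of gradients. The **main challenge** in finding the true cost of instability is to rule out all such schemes at once. Lower bounds for gradient oracles cannot do so, because they fix what the messages contain.

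We therefore allow the packets to carry arbitrary bits. Let $u_i$ and $d_i$ be the numbers of bits that one slot delivers on average from and to client $i$. With the notation of Table I, define

$$
v_i(c)=\sqrt{k\Big(\frac1{u_i}+\frac1{d_i}\Big)\sum_{l\le c}G_l^2}+\sum_{l=c+1}^{L+1}G_l\sqrt{\frac{k_{l-1}}{u_i}},
\qquad v_i=\min_{0\le c\le L}v_i(c),
\qquad \Psi=\Big(\sum_{i=1}^N m_iv_i\Big)^2. \tag{1}
$$

Our contributions are as follows.

- We prove that after $R$ rounds of $K$ slots, every protocol has worst-case mean squared gradient error $\Omega(\Psi/(KR))$ and worst-case excess training loss $\Omega(\Psi/(\mu KR))$.
- We attain both bounds with no logarithmic loss, even when the failure probabilities are unknown.
- We show that one cut suffices when $d_i\ge u_i$. Otherwise several cuts can gain a factor of order $(u_i/d_i)/\log^2(u_i/d_i)$, and this is the largest possible gain up to the logarithms.

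Section II reviews earlier work, and Section III gives the model. Section IV states the lower bound, and Section V attains it. Section VI compares schemes, and Section VII concludes.

**Table I. Main notation.**

| Notation | Description |
|---|---|
| $N,\ m_i$ | Number of clients, weight of client $i$ |
| $T=KR$ | Number of slots |
| $L,\ P$ | Deepest cut, number of trainable parameters |
| $k_c,\ k=k_L$ | Activation width at cut $c$, narrowest width |
| $G_l,\ G^2=\sum_{l=1}^{L+1}G_l^2$ | Gradient bounds |
| $\mu,\ \beta,\ \kappa=\beta/\mu$ | Strong convexity, smoothness, condition number |

## II. Related Work

**Convergence analysis and model splitting.** Upper bounds for SFL appear in [1], [3], [4], and cut layers are optimized in [1], [3], [5], [6]. Singh et al. [7] compare the traffic of split and federated learning. Recent schemes reuse activations [8] or replace downloaded gradients by auxiliary losses [9]. These works analyze particular algorithms.

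**Client sampling.** Variance-optimal sampling is studied in [10]. Tight bounds for unreliable workers [11] and unequal noise levels [12] assume that information is obtained through stochastic gradients. They involve neither message lengths nor cut layers.

**Communication lower bounds.** The closest work is by Hadar et al. [13], who determine the interactive cost of estimating a scalar correlation. Rahmani et al. [14] treat covariance matrices. From [13] we take the idea of shifting a correlation by common randomness, and Lemma 2 is a form of their Fisher-information bound. Our direct proof of it is related to spectral arguments for the gap-Hamming problem [15]. The use of the van Trees inequality under communication constraints follows [16]. Appendix C is in the spirit of asymmetric communication complexity [17].

To our knowledge, no earlier result gives matching bounds for split networks with the cut left free and the two link directions priced separately.

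## III. Preliminaries and System Model

### A. The SFL Framework

A sample $z_0\in\mathbb R^{k_0}$ passes through layers $z_l=h_l(w_l,z_{l-1})\in\mathbb R^{k_l}$, $l=1,\dots,L$, where $L\ge1$. A *head* $h_{L+1}(w_{L+1},z_L)$ returns the loss. Labels are counted as part of the activations.

We assume $k_{l-1}\ge2k_l$. A network is put in this form by keeping a cut only if it is at most half as wide as the last one kept, and merging the layers in between.

- **Client side:** Client $i$ holds a finite dataset. It knows $h_1,\dots,h_L$ but not the head.
- **Edge server:** It knows $h_1,\dots,h_L$ and the head, which may contain a large pretrained network.
- **Fed server:** As in [1], its link to the edge server is reliable. We treat the two as one party, *the server*.

Let $f_i(w)$ be the average loss of client $i$, and let $f=\sum_im_if_i$, where $m_i>0$ and $\sum_im_i=1$. The training objective is

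$$
\Phi(w)=f(w)+\mu\|w\|^2\quad\text{on}\quad\mathcal W=\{w:\|w\|\le G/\mu\}.
$$

### B. Unstable Links

The $T$ slots are used one after another, and the server assigns each to a client. A slot of client $i$ carries three packets:

- $B_u$ bits to the edge server, lost with probability $p_i$;
- $B_d$ bits to the client, lost with probability $\varphi_i$;
- $B_a$ bits to the Fed server, lost with probability $a_i$.

Losses are independent across slots and independent of the inputs. Both ends learn at once whether a packet arrived. Thus

$$
u_i=B_u(1-p_i)+B_a(1-a_i),\qquad d_i=B_d(1-\varphi_i).
$$

Model broadcasts use the downlink. We assume $d_i\ge\log_2(3N)$, so that the timing of slots cannot carry much more information than the packets. Put

$$
B=\max\{B_u+B_a,B_d\},\qquad S=4BT,\qquad \eta=\min_i\min\{u_i,d_i\}.
$$

A *protocol* is any randomized rule by which the server assigns slots, and each party fills its packets, using its input and what it has seen. Shared randomness is allowed, and everything except the datasets and the head is public. In the *gradient task*, the server outputs an estimate $\hat g$ of $\nabla f(w)$ at a public $w\in\mathcal W$. In the *training task*, it outputs $\hat w\in\mathcal W$.

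## IV. Convergence Analysis

### A. A Lower Bound for All Protocols

Let $g_l(w,z)$ be the gradient in $w_l$ of the loss obtained by feeding $z$ into layer $l$. Fix $\lambda\ge1$ and $G_1,\dots,G_{L+1}>0$.

**Assumption 1 (Bounded layers).** *There is a public $r>0$ such that, for all $w\in\mathcal W$:*

1. *on every sample, $\|z_c\|\le r$ for $0\le c\le L$, and $\|\partial z_L/\partial w_l\|_{\rm op}\le G_l$ for $l\le L$;*
2. *on the ball $\|z\|\le r$, the maps $z\mapsto g_l(w,z)/G_l$ for $l\le L+1$ and $z\mapsto\nabla_zh_{L+1}(w_{L+1},z)$ have norm at most $1$ and are $(\lambda/r)$-Lipschitz.*

**Assumption 2 (Training task only).** *$\Phi$ is $\mu$-strongly convex and $\beta$-smooth on $\mathcal W$, where $\beta\ge2\mu$.*

An *instance* consists of layers, a head and datasets that satisfy these assumptions, with the given widths and at most $P$ trainable parameters. We take $P\ge kk_0$, which is no more than the size of a dense first layer.

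We write $\lesssim$ for inequality up to a factor depending only on $\lambda$. Throughout, we assume

$$
T\eta\ \ge\ C_0N\kappa(P+B)\log^3S\qquad\text{and}\qquad S\le2^{k/100}, \tag{2}
$$

where $C_0$ is a sufficiently large constant depending only on $\lambda$. For the gradient task, read $\kappa=1$. The first condition lets every client exchange the model repeatedly. The second excludes budgets so large that the server could send a table of the head. Under (2), both $S$ and $k$ exceed any prescribed constant.

For the lower bound we draw the inputs at random, and we use the following notation.

- $\omega$ collects the coins of the protocol and the outcome that every link would have in every slot.
- $\Pi_i$ lists the slots assigned to client $i$ and the packets delivered in them.
- $\mathcal V=(\omega,\text{head},\Pi_1,\dots,\Pi_N)$. The server's output is a function of $\mathcal V$.
- $q_i$ is the expected fraction of slots assigned to client $i$, and $T_i=T(q_i+1/N)$.

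**Lemma 1.** *(a) Given $\omega$ and the head, conditioning on $(\Pi_1,\dots,\Pi_N)$ restricts the datasets to a product set whose $i$-th factor depends only on $(\omega,\Pi_i)$.*

*(b) Let $X,Y,Z_0$ be independent, with $\omega$ part of $Z_0$. Suppose that dataset $i$ is a function of $(X,Z_0)$ and that all other inputs are functions of $(Y,Z_0)$. Put $Z=(Z_0,\Pi_i)$. Then $X$ and $Y$ are independent given $Z$, and in bits (hence also in nats),*

$$
I(X;Z)\le Tq_iu_i,\qquad I(Y;Z)\le2T_id_i.
$$

**Lemma 2.** *Let $X,Y$ be independent standard Gaussian vectors in $\mathbb R^M$ that are also independent given $Z$. Then, in nats,*

$$
\mathbb E\big\langle\mathbb E[X\mid Z],Y\big\rangle^2\le2I(X;Z)+2I(Y;Z).
$$

*Proof.* See Appendix A for both lemmas.

**Theorem 1.** *Under (2), every protocol for the gradient task has an instance on which*

$$
\mathbb E\|\hat g-\nabla f(w)\|^2\gtrsim\Psi/T,
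$$

*and every protocol for the training task has an instance on which*

$$
\mathbb E\,\Phi(\hat w)-\min_{\mathcal W}\Phi\gtrsim\Psi/(\mu T).
$$

*The constants are absolute.*

*Proof.* See Appendices B–D.

Section V attains these bounds, so $v_i^2$ is the true cost of client $i$. Since $k_{l-1}\ge k$, and by taking $c=L$ and $c=0$ in (1),

$$
\frac{kG^2}{u_i}\ \le\ v_i^2\ \le\ 2G^2\min\Big\{\frac k{u_i}+\frac k{d_i},\ \frac{k_0}{u_i}\Big\}. \tag{3}
$$

In particular, $\Psi/T\ge G^2/S$.

**Insight 1:** The uplink and downlink penalties add. Aggregation failures matter only through the uplink throughput that they remove.

**Insight 2:** The asymmetry reported in [1] holds for all protocols. No downlink can compensate for a weak uplink. A weak downlink costs only a constant factor while $d_i\ge u_i$, and under (2) it never costs more than a factor $2k_0/k$.

**Insight 3:** The smallest minimizer $c_i$ of $v_i(c)$ depends on the links only through $u_i/d_i$. It is nonincreasing in this ratio, because the ratio multiplies a term that increases with $c$.

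### B. Problem Formulation

The design problem of [1], with its restriction to one algorithm removed, is

$$
\textbf{P1}:\qquad\inf_{\text{protocols with }T\text{ slots}}\ \ \sup_{\text{instances}}\ \Big(\mathbb E\,\Phi(\hat w)-\min_{\mathcal W}\Phi\Big).
$$

## V. Solution Approach

### A. Solution Overview

Each term of $v_i(c_i)$ corresponds to one *job*. Job $0$ estimates the gradient of layers $1,\dots,c_i$ by round trips across the narrowest cut, and is omitted if $c_i=0$. Job $l>c_i$ estimates the gradient of layer $l$ from uploads at cut $l-1$, with no gradient download. Define sizes $\Gamma$ and costs $\theta$ by

$$
\Gamma_{i0}^2=\sum_{l\le c_i}G_l^2,\quad\theta_{i0}=\frac k{u_i}+\frac k{d_i},\qquad\Gamma_{il}=G_l,\quad\theta_{il}=\frac{k_{l-1}}{u_i}.
$$

Then $v_i=\sum_l\Gamma_{il}\sqrt{\theta_{il}}$, summed over the jobs of client $i$. Given $\tau$ slots, job $(i,l)$ receives the nominal batch size

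$$
n_{il}=\frac{\epsilon\,\tau\,m_i\Gamma_{il}}{\sqrt{\theta_{il}\Psi}}, \tag{4}
$$

where $\epsilon>0$ is a small constant. Up to constants and overhead, the share of client $i$ is therefore proportional to $m_iv_i$.

Rounding activations to a few bits would bias the gradient. We remove almost all of this bias by multilevel Monte Carlo [18], which was applied to gradient compression in [19]. Let $J=\lceil4\log_2S\rceil$. For $0\le j\le J$, let $[z]_j$ be the point nearest to $z$ in an $(r2^{-j}/\lambda)$-net of the ball of radius $r$. At cut $c$, the net needs at most $(3\lambda2^j)^{k_c}$ points. For a map $\psi$ from Assumption 1(2), put

$$
\Delta_0\psi(z)=\psi([z]_0),\qquad\Delta_j\psi(z)=\psi([z]_j)-\psi([z]_{j-1}).
$$

Then $\|\Delta_j\psi\|\le3\cdot2^{-j}$ and $\|\sum_{j\le J}\Delta_j\psi-\psi\|\le S^{-4}$.

**Algorithm 1: Multi-cut gradient estimation.** Serve each client $i$ as follows, resending lost bits. Level $j$ of job $l$ uses $\lceil n_{il}2^{-j}\rceil$ fresh samples, drawn uniformly with replacement.

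1. The server sends $w$.
2. For each sample of level $j$, the client uploads $[z]_j$ and, if $j\ge1$, $[z]_{j-1}$. Here $z=z_L$ in job $0$, and $z=z_{l-1}$ in job $l$.
3. For $l>c_i$, the server averages $\Delta_jg_l$ within each level and sums over the levels. This is block $l$ of $\hat g_i$.
4. For job $0$, the server returns each $\Delta_j\nabla_zh_{L+1}$. It rounds every coordinate at random, without bias, to a neighboring multiple of $3\cdot2^{-j}/\sqrt k$, as in [20].
5. The client backpropagates these vectors to layers $1,\dots,c_i$, averages within levels and sums over levels. It uploads the result to accuracy $GS^{-4}$. These are the remaining blocks of $\hat g_i$.

The server outputs $\hat g=\sum_im_i\hat g_i$.

### B. Analysis of One Gradient Step

**Lemma 3.** *Suppose that $\tau\le T$ and $\tau\eta\ge C_1N(P+B)\log^2S$, where $C_1$ is a large constant depending on $\lambda$. Suppose that $w\in\mathcal W$ is public or is described by $O(P\log S)$ bits. Then*

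$$
\|\mathbb E\hat g-\nabla f(w)\|\le2GS^{-4},\qquad\mathbb E\|\hat g-\mathbb E\hat g\|^2\lesssim\Psi/\tau,
$$

*and Algorithm 1 finishes within $\tau$ slots with probability at least $1-S^{-4}$.*

*Proof.* The level means telescope, leaving a bias of at most $G_lS^{-4}$ in block $l$. The rounding in step 5 adds at most $GS^{-4}$.

The rounding in step 4 produces a vector of norm at most $6\cdot2^{-j}$. By Assumption 1, a level-$j$ term of job $(i,l)$ therefore has norm at most $6\cdot2^{-j}\Gamma_{il}$. The job has variance at most

$$
\sum_j\frac{36\cdot4^{-j}\Gamma_{il}^2}{n_{il}2^{-j}}\le\frac{72\,\Gamma_{il}^2}{n_{il}}.
$$

The jobs are independent, and (4) gives $\sum_{i,l}m_i^2\Gamma_{il}^2/n_{il}=\Psi/(\epsilon\tau)$. Step 5 changes the standard deviation by at most $GS^{-4}\le\sqrt{\Psi/\tau}$. This proves the variance bound.

A vector returned in step 4 is a scaled integer point in a ball of radius $2\sqrt k$. By a volume bound it needs $O(k)$ bits. A job at width $k_c$ thus sends $\lesssim k_c(n_{il}+J^2)$ bits in each direction that it uses. The vector in step 5 has norm at most $12G$, so steps 1 and 5 need $O(P\log S)$ bits. All these lengths are fixed in advance.

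Each client has four transfers. To a transfer of $b$ bits at mean rate $\rho\in\{u_i,d_i\}$, assign $\lceil(2b+40B\ln S)/\rho\rceil$ slots. The delivered bits are a sum of independent variables in $[0,B]$. By Chernoff's bound, the transfer fails with probability at most $S^{-5}$, and there are $4N\le S$ transfers.

Finally, $\sum_{i,l}n_{il}\theta_{il}=\epsilon\tau$ and $\sum_ck_c\le2k_0\le 2P$. Hence the number of slots is

$$
\lesssim\epsilon\tau+N(P+B)\log^2S/\eta,
$$

which is at most $\tau$ for small $\epsilon$ and large $C_1$. ∎

### C. Solution to Problem P1

**Theorem 2.** *Under (2), the minimax error of the gradient task is $\Theta(\Psi/(KR))$, and the value of P1 is $\Theta(\Psi/(\mu KR))$. The constants depend only on $\lambda$.*

*Proof.* Theorem 1 gives the lower bounds. For the gradient task, apply Lemma 3 with $\tau=T$, and output $0$ if a transfer fails.

For training we use the two-phase step sizes of [21]. Let $n=\lceil8\kappa\ln S\rceil$ and $\tau=\lfloor T/(2n)\rfloor$. By (2), Lemma 3 applies. Write its variance bound as $\sigma^2$, so that $G^2/S\le\sigma^2\lesssim n\Psi/T$.

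Start from $w^0=0$ and take $2n$ steps. In each, project $w^t-\gamma_t(\hat g+2\mu w^t)$ onto $\mathcal W$, and round it to a $(GS^{-4}/\mu)$-net of $\mathcal W$. If a transfer ever fails, output $0$. This adds at most $2nS^{-4}G^2/\mu\le\Psi/(\mu T)$ to the expected loss, so it suffices to analyze the run in which all transfers finish.

Let $w^*$ minimize $\Phi$ on $\mathcal W$, and put $D_t=\mathbb E\|w^t-w^*\|^2$ and $e_t=\mathbb E\Phi(w^t)-\Phi(w^*)$. Since $\|\nabla f\|\le G$ and $\beta\ge2\mu$, the point $w-\nabla\Phi(w)/\beta$ lies in $\mathcal W$ whenever $w$ does. Hence $\|\nabla\Phi(w)\|^2\le2\beta(\Phi(w)-\Phi(w^*))$.

For $1/(\mu S)\le\gamma_t\le1/(4\beta)$, expanding the square and using strong convexity gives

$$
D_{t+1}\le(1-\mu\gamma_t)D_t-\gamma_te_t+2\gamma_t^2\sigma^2. \tag{5}
$$

Here the bias and the rounding contribute $O(G^2S^{-4}/\mu^2)$, which is at most $\gamma_t^2\sigma^2$.

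Use $\gamma_t=1/(4\beta)$ for the first $n$ steps. Then

$$
D_n\le\frac{G^2}{\mu^2S^2}+\frac{\sigma^2}{2\kappa\mu^2}\le\frac{2\sigma^2}{\kappa\mu^2}.
$$

Next use $\gamma_{n+j}=2/(\mu(j+8\kappa))$ for $0\le j<n$. Multiplying (5) by $(j+8\kappa-1)/\gamma_{n+j}$ and telescoping gives

$$
\sum_{j<n}(j+8\kappa-1)e_{n+j}\le32\mu\kappa^2D_n+\frac{4n\sigma^2}\mu\le\frac{12n\sigma^2}\mu.
$$

The weights sum to at least $n^2/2$. By convexity, the weighted average of these iterates has expected excess loss at most $24\sigma^2/(\mu n)\lesssim\Psi/(\mu T)$. ∎

**Corollary 1.** *The same rates are attainable without knowing $p_i,\varphi_i,a_i$.*

*Proof.* Spend $\lfloor T/(2N)\rfloor$ slots per client measuring its two throughputs. By (2) and Chernoff's bound, all measurements are within a factor $2$ of the truth with probability at least $1-S^{-4}$. Run the protocol on the remaining slots, using half the measured values as nominal rates. These lie between a quarter of the true rates and the true rates. The transfer guarantees therefore still hold, and $\Psi$ grows by a factor of at most $4$. The exceptional event is negligible, provided that in the gradient task the output is projected onto the ball of radius $G$. ∎

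## VI. Performance Evaluation

The comparisons in this section are analytical.

**Equal links.** Let the three packet sizes be equal, and let each packet arrive with probability $\rho$. The client-side terms in the bound of [1] grow at least as $\rho^{-3}$. By (3), the true cost grows as $\rho^{-1}$. More generally, $v_i(L)\le2v_i$ whenever $d_i\ge u_i$. In that case SFL at the narrowest cut, with the coding of Section V, is within a constant factor of every protocol.

**Weak downlinks.** At one bit per coordinate, a fixed cut $c$ supports $u_i/k_c$ uploads and $\min\{u_i,d_i\}/k_c$ round trips per slot. Minibatch averaging at that cut thus has the variance coefficient

$$
V_i(c)=k_c\Big(\frac{\sum_{l\le c}G_l^2}{\min\{u_i,d_i\}}+\frac{\sum_{l>c}G_l^2}{u_i}\Big)
$$

in place of $v_i^2$. Take $k_l=2^{L-l}k$, $G_l^2=1/k_{l-1}$ and $d_i=2^{-L}u_i$. Then

$$
\min_cV_i(c)\ge\frac{2^{L-1}}{u_i},\qquad v_i^2\le v_i(0)^2=\frac{(L+1)^2}{u_i}.
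$$

Every fixed cut loses a factor of order $(u_i/d_i)/\log^2(u_i/d_i)$ or more. Conversely, (3) gives $V_i(L)\le(u_i/d_i)v_i^2$ whenever $d_i\le u_i$, so this separation is nearly the largest possible.

## VII. Conclusion

We have determined the cost of uploading, downloading and aggregation failures over all protocols. Client sampling and model splitting, the two controls proposed in [1], suffice for order optimality when messages are suitably coded and a client may use several cuts.

The result is a worst case over networks, and it models neither computation time nor privacy. A head small enough to download could be trained by ordinary federated learning; the hard heads below are described by $O(NkS)$ bits. For nonconvex objectives, we determine the optimal cost of one gradient but not of a whole training run, in which uploaded samples might be reused. That question remains open.

## Appendix A. Proofs of Lemmas 1 and 2

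**Lemma 1.** Given $\omega$, the protocol is deterministic. A transcript occurs exactly when each party, fed its incoming part of the transcript, produces its outgoing part. This proves (a). Grouping all parties other than client $i$ shows that, given $Z_0$, each value of $\Pi_i$ corresponds to a product set in $(X,Y)$. Hence $X$ and $Y$ are independent given $Z$.

A slot is assigned before its link outcomes are seen. The expected numbers of bits delivered from and to client $i$ are therefore $Tq_iu_i$ and $Tq_id_i$.

Given $(Y,Z_0)$, the string of delivered uplink bits determines $\Pi_i$. The possible strings are prefix-free, because the rest of the system can tell from the bits read so far whether more will arrive. By Kraft's inequality,

$$
I(X;Z)\le H(\Pi_i\mid Y,Z_0)\le Tq_iu_i.
$$

Given $(X,Z_0)$, the transcript $\Pi_i$ is determined by the set of slots of client $i$ and the delivered downlink bits. By concavity, that set has entropy at most

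$$
Tq_i\log_2(e/q_i)\le T\big(q_i\log_2(eN)+1/N\big)\le T_id_i.
$$

Given the set and $Z_0$, the number of downlink bits is fixed. Thus $I(Y;Z)\le H(\Pi_i\mid X,Z_0)\le2T_id_i$. ∎

**Lemma 2.** We may assume that both informations are finite. Let $\Sigma_X,\Sigma_Y$ be the covariance matrices given $Z$. Independence gives $\mathbb E\langle X,Y\rangle^2=M$, and conditional independence then gives

$$
M=\mathbb E\langle\mathbb E[X\mid Z],Y\rangle^2+\mathbb E\operatorname{tr}\big(\Sigma_X\,\mathbb E[YY^\top\mid Z]\big).
$$

The trace is at least $\operatorname{tr}(\Sigma_X\Sigma_Y)$. Applying $x\ge1+\ln x$ to the eigenvalues of $\Sigma_X\Sigma_Y$ gives

$$
\operatorname{tr}(\Sigma_X\Sigma_Y)\ge M+\ln\det\Sigma_X+\ln\det\Sigma_Y.
$$

Gaussians maximize entropy for a given covariance, so $\mathbb E\ln\det\Sigma_X\ge-2I(X;Z)$, and likewise for $Y$. Substituting proves the lemma. ∎

## Appendix B. Proof of Theorem 1

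Let $r=2G^2/\mu$ and $k'=\lfloor k/2\rfloor$. An activation at cut $c$ has the form $(x_{c+1},\dots,x_L,\alpha,y)$. It consists of *features* $x_l\in\mathbb R^{k_{l-1}-k_l}$, an *address* $\alpha\in\mathbb R^{k-k'}$ and an *accumulator* $y\in\mathbb R^{k'}$. Every sample starts with $y=0$. Layer $l$ updates $y$, discards $x_l$ and preserves $\alpha$.

Sample addresses lie in a fixed $(r/4)$-separated subset $\mathcal A$ of the ball of radius $r/2$. A maximal such set has at least $2^{k/2}$ points.

Given vectors $\delta(\alpha)\in\mathbb R^{k'}$ of norm at most $1$ for $\alpha\in\mathcal A$, extend $\delta$ to all addresses by disjoint smooth radial bumps of radius $r/8$. The extension has norm at most $1$. Its first two derivatives are $O(1/r)$ and $O(1/r^2)$, with constants independent of the dimension. Let $\epsilon_0>0$ be a small absolute constant. We use two families of instances.

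- **Address family.** Each $w_l$ is a scalar, and all features are zero. Layer $l$ adds $G_lw_l$ to the first coordinate $y_1$. The head is $\epsilon_0\delta_1(\alpha)(y_1+G_{L+1}w_{L+1})$. Thus $g_l=\epsilon_0G_l\delta_1(\alpha)$.
- **Feature family.** For $l\le L$, $w_l$ is a $k'\times(k_{l-1}-k_l)$ matrix. Layer $l$ adds $G_lw_lx_l/r$ to $y$, and multiplies the remaining features by $\sqrt{k_{l-1}/k_l}$. Input features have entries $\pm r/(2\sqrt{k_0})$, so at cut $c$ they have entries $\pm r/(2\sqrt{k_c})$. The head is $\epsilon_0\langle\delta(\alpha),y\rangle$. Thus $g_l=\epsilon_0G_l\delta(\alpha)x_l^\top/r$ for $l\le L$, and $g_{L+1}=0$.

On samples, the features, the address and the accumulator each have norm at most $r/2$. For the accumulator, this follows from $\sum_lG_l\|w_l\|\le G^2/\mu$. The Jacobian bounds are immediate. The formulas above give Assumption 1(2) with $\lambda=1$ once $\epsilon_0$ is small. Each family has at most $kk_0$ parameters.

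In both families $f(w)=\langle g,w\rangle$ is linear. Hence Assumption 2 holds, and

$$
\Phi(\hat w)-\min_{\mathcal W}\Phi=\frac{\|g+2\mu\hat w\|^2}{4\mu}.
$$

A training protocol thus yields the gradient estimate $-2\mu\hat w$, and it suffices to bound the worst-case mean squared error $\mathcal E$ of estimating $g$. Define

$$
\Psi_1=kG^2\Big(\sum_i\frac{m_i}{\sqrt{u_i}}\Big)^2,\qquad\Psi_2=\Big(\sum_im_i\tilde v_i\Big)^2,
$$

$$
\tilde v_i=\min_{0\le c\le L}\Bigg\{\sqrt{\frac k{d_i}\sum_{l\le c}G_l^2}+\sum_{l=c+1}^{L}G_l\sqrt{\frac{k_{l-1}}{u_i}}\Bigg\}.
$$

Appendix C proves $\mathcal E\gtrsim\Psi_1/T$, and Appendix D proves $\mathcal E+G^2/S\gtrsim\Psi_2/T$. Since $G^2/S\le\Psi_1/T$, we obtain $\mathcal E\gtrsim(\Psi_1+\Psi_2)/T$. Finally, $v_i\le\tilde v_i+2G\sqrt{k/u_i}$, so $\Psi\le8\Psi_1+2\Psi_2$. ∎

## Appendix C. Lower Bound for the Address Family

We show that each useful sample costs order $k$ uplink bits, whatever the downlink carries.

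**Step 1: The inputs.** Put $\Lambda=\sum_im_i/\sqrt{u_i}$, $\rho_i=m_i/(\Lambda\sqrt{u_i})$, and

$$
M_i=\big\lceil160\,Tu_i(\rho_i+1/N)/k\big\rceil.
$$

By (2), the ceiling at most doubles its argument, and $\sum_iM_i\le S$. Client $i$ has $M_i$ samples. Each sample draws its address independently and uniformly from its own group of $2^{\lfloor k/4\rfloor}$ points of $\mathcal A$. The groups are disjoint.

The head has independent uniform signs $s_\alpha=\delta_1(\alpha)$, $\alpha\in\mathcal A$. We use only their moments of degree at most $2S$. Hence $2S$-wise independent signs, described by $O(kS)$ bits, would also do.

Let $\xi_i\in\{0,1\}^{\mathcal A}$ indicate the addresses of client $i$. Then $g=\epsilon_0(G_1,\dots,G_{L+1})\sum_im_i\langle s,\xi_i\rangle/M_i$. By Lemma 1(a), the $\xi_i$ are independent given $\mathcal V$, and their conditional covariances $\Sigma_i$ depend only on $(\omega,\Pi_i)$. Therefore

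$$
\mathcal E\ge\epsilon_0^2G^2\sum_i\frac{m_i^2}{M_i^2}\,\mathbb E\,s^\top\Sigma_is. \tag{6}
$$

Fix $i$ and write $M=M_i$. Let $Q$ project onto the top $S^3$ eigenvectors of $\Sigma_i$, and let $A=(I-Q)\Sigma_i(I-Q)\preceq\Sigma_i$. Since $\operatorname{tr}\Sigma_i\le M$, we have $\|A\|_F^2\le M^2/S^3$.

**Step 2: No transcript makes $s^\top As$ atypical.** A polynomial $F$ of degree two in independent signs satisfies $\|F\|_{L^S}\le(S-1)\|F\|_{L^2}$ [22, Theorem 9.21]. For a fixed transcript, $F=s^\top As-\operatorname{tr}A$ has $\|F\|_{L^2}\le\sqrt2\,M/S^{3/2}$.

Given $\omega$, the transcript $\Pi_i$ has at most $(1+2^{2B})^T\le2^S$ values. Bounding the maximum over them by the $\ell_S$ norm gives

$$
\mathbb E\,|s^\top As-\operatorname{tr}A|\le2S\cdot\frac{\sqrt2\,M}{S^{3/2}}\le\frac{3M}{\sqrt S}. \tag{7}
$$

**Step 3: The trace is large unless many bits are uploaded.** Let $Z=(\omega,\Pi_i)$. Let $\alpha_1,\dots,\alpha_M$ be the addresses of client $i$, and let $\alpha_1',\dots,\alpha_M'$ be a conditionally independent copy given $Z$, with indicator $\xi_i'$. Put $\zeta=\xi_i-\xi_i'$. Then

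$$
\|\zeta\|^2\le2M,\qquad\mathbb E\operatorname{tr}A=\tfrac12\mathbb E\|(I-Q)\zeta\|^2.
$$

Call $\alpha$ *heavy* if $Q_{\alpha\alpha}>1/(8M)$. At most $8MS^3$ addresses are heavy. At every other address, $|(Q\zeta)_\alpha|\le\sqrt{2MQ_{\alpha\alpha}}\le1/2$. So each $j$ for which $\alpha_j$ is neither heavy nor equal to $\alpha_j'$ contributes at least $1/4$ to $\|(I-Q)\zeta\|^2$.

The heavy addresses together with $\alpha_j'$ form a list of size at most $9S^4\le2^{k/20}$, generated from $Z$ and fresh randomness. The group of $\alpha_j$ is at least $2^{k/10}$ times as large. Fano's inequality for lists gives, in bits,

$$
\Pr(\alpha_j\in\text{list})\le\frac{I(\alpha_j;Z)+1}{k/10}.
$$

By independence of the addresses and Lemma 1(b), $\sum_jI(\alpha_j;Z)\le Tq_iu_i$. Hence

$$
\mathbb E\operatorname{tr}A\ge\frac18\Big(M-\frac{10(Tq_iu_i+M)}k\Big).
$$

Since $k$ and $S$ are large, (7) now gives $\mathbb E\,s^\top\Sigma_is\ge M_i/10-2Tq_iu_i/k$.

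**Step 4: Summing over clients.** We have $m_i^2=\Lambda^2\rho_i^2u_i$, and $\sum_i\rho_i^2/(\rho_i+1/N)\ge1/2$ by Cauchy–Schwarz. Therefore

$$
\sum_i\frac{m_i^2}{10M_i}\ge\frac1{40}\cdot\frac{k\Lambda^2}{160T},\qquad
\sum_i\frac{2m_i^2Tq_iu_i}{kM_i^2}\le\frac1{80}\cdot\frac{k\Lambda^2}{160T}.
$$

Substituting into (6) gives $\mathcal E\gtrsim kG^2\Lambda^2/T=\Psi_1/T$. ∎

## Appendix D. Lower Bound for the Feature Family

We show that the layers compete for uplink bits, while each downlink bit is worth only order $1/k$ of a sample to each layer.

**Step 1: The inputs.** Let $\phi$ be the density of a $(k_0-k)\times k'$ matrix $\Theta$ with independent $\mathcal N(0,1/(1024k_0))$ entries. The standard Gaussian norm bound gives

$$
\mathbb E\|\Theta\|_{\rm op}\le\frac{\sqrt{k_0-k}+\sqrt{k'}}{32\sqrt{k_0}}\le\frac1{16}.
$$

Put $\chi(\Theta)=\min\{1,(2-8\|\Theta\|_{\rm op})_+\}$. This function is $8$-Lipschitz, and $\int\chi^2\phi\ge1/2$ by Markov's inequality.

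Draw $\Theta_1,\dots,\Theta_N$ independently with density proportional to $\chi^2\phi$. This prior is Lipschitz and is supported on $\|\Theta\|_{\rm op}\le1/4$. Its Fisher information for any entry $(s,b)$ is at most

$$
2\int\big(2\,\partial_{sb}\chi-1024k_0\,\chi\,\Theta_{sb}\big)^2\phi\ \lesssim\ k_0. \tag{8}
$$

Each client has $S$ samples, and all $NS$ addresses are fixed and distinct. For sample $j$ of client $i$, independently draw jointly Gaussian vectors $(X_{ij},Y_{ij})$, each standard, with cross-covariance $\Theta_i$. The features of the sample have the signs of $X_{ij}$. At its address the head has $\delta=\operatorname{sign}(Y_{ij})/\sqrt{k'}$, and at unused addresses $\delta=0$.

Let $F_l$ be the set of coordinates of $x_l$, so that $|F_l|\ge k_{l-1}/2$. For $s\in F_l$ and $b\le k'$, the corresponding entry of $\bar g=\mathbb E[g\mid\Theta_1,\dots,\Theta_N]$ is

$$
\frac{\epsilon_0G_l}{2\sqrt{k_{l-1}k'}}\sum_im_i\,\frac2\pi\arcsin\Theta_{i,sb}.
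$$

Moreover, $\mathbb E\|g-\bar g\|^2\le G^2/S$. By Lemma 1(a), the $\Theta_i$ are independent given $\mathcal V$. Since $\arcsin$ does not decrease distances,

$$
\mathcal E+\frac{G^2}S\ \gtrsim\ \sum_im_i^2\sum_{l\le L}\frac{G_l^2}{|F_l|k'}\sum_{s\in F_l}\sum_{b\le k'}\mathbb E\operatorname{Var}(\Theta_{i,sb}\mid\mathcal V). \tag{9}
$$

**Step 2: Reduction to Fisher information.** Fix $i$. Let $O$ consist of $\omega$, all random variables attached to the other clients, the signs of the $Y_{ij}$, and $\Pi_i$. Then $\mathcal V$ is a function of $O$. The first two components of $O$ are independent of $\Theta_i$. Given them, $O$ has finitely many possible values, whose probabilities are positive and smooth in $\Theta_i$.

Let $\mathcal J_{sb}$ be the Fisher information of $O$ about $\Theta_{i,sb}$, averaged over the prior. The van Trees inequality [23] states that the mean squared error of any estimator is at least the reciprocal of the sum of $\mathcal J_{sb}$ and the Fisher information of the prior. By (8),

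$$
\mathbb E\operatorname{Var}(\Theta_{i,sb}\mid\mathcal V)\gtrsim\frac1{\mathcal J_{sb}+k_0}. \tag{10}
$$

**Step 3: Bounding the Fisher information.** To perturb entry $(s,b)$ of $\Theta_i$ by $h$, generate the pairs as

$$
(X_{ij},Y_{ij})=\frac{W_j+(X_j',Y_j')}{\sqrt2}.
$$

Here $W_j$ is a pair of standard Gaussian vectors with cross-covariance $2\Theta_i$. Independently, $(X_j',Y_j')$ is such a pair whose cross-covariance is $2h$ in entry $(s,b)$ and zero elsewhere.

Let $X'^{(s)},Y'^{(b)}\in\mathbb R^S$ collect coordinates $s$ and $b$ over the samples. The score at $h=0$ is $2\langle X'^{(s)},Y'^{(b)}\rangle$.

At $h=0$, this construction is the same for every $(s,b)$, and it reproduces the original law of the inputs. Let $Z_0$ consist of $\omega$, $\Theta_i$, all $W_j$ and the variables of the other clients. Then $X',Y',Z_0$ satisfy the hypotheses of Lemma 1(b).

With $Z=(Z_0,\Pi_i)$, the observation $O$ is a function of $(Z,Y')$. The score of $O$ is the conditional expectation of the full score given $O$. Jensen's inequality and Lemma 2 therefore give

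$$
\mathcal J_{sb}\le4\,\mathbb E\big\langle\mathbb E[X'^{(s)}\mid Z],Y'^{(b)}\big\rangle^2\le8I(X'^{(s)};Z)+8I(Y'^{(b)};Z). \tag{11}
$$

Put $U_l=\sum_{s\in F_l}I(X'^{(s)};Z)$. The vectors $X'^{(s)}$ are independent, and so are the $Y'^{(b)}$. Lemma 1(b) thus gives

$$
\sum_lU_l\le T_iu_i,\qquad\sum_bI(Y'^{(b)};Z)\le2T_id_i.
$$

Also, $k_0\le T_id_i/k$ by (2) and $P\ge kk_0$. Insert (11) into (10), and average using the convexity of $1/x$:

$$
\frac1{|F_l|k'}\sum_{s\in F_l}\sum_{b\le k'}\mathbb E\operatorname{Var}(\Theta_{i,sb}\mid\mathcal V)\gtrsim\frac1{U_l/k_{l-1}+T_id_i/k}. \tag{12}
$$

**Step 4: Extracting a cut.** Let $n_l=\max_{j\le l}U_j/k_{j-1}$. This sequence is nondecreasing. Since the widths at least halve,

$$
\sum_lk_{l-1}n_l\le\sum_j\frac{U_j}{k_{j-1}}\sum_{l\ge j}k_{l-1}\le2T_iu_i.
$$

The layers with $n_l\le T_id_i/k$ form a prefix $1,\dots,c$, possibly empty. Applying Cauchy–Schwarz to the remaining layers,

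$$
\sum_{l\le L}\frac{G_l^2}{n_l+T_id_i/k}\ \ge\ \frac{k\sum_{l\le c}G_l^2}{2T_id_i}+\frac{\big(\sum_{l=c+1}^LG_l\sqrt{k_{l-1}}\big)^2}{4T_iu_i}\ \ge\ \frac{\tilde v_i^2}{8T_i}.
$$

Combine this with (9) and (12). Since $\sum_iT_i\le2T$, Cauchy–Schwarz gives

$$
\mathcal E+\frac{G^2}S\ \gtrsim\ \sum_i\frac{m_i^2\tilde v_i^2}{T_i}\ \ge\ \frac{\Psi_2}{2T}.\qquad∎
$$
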